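# Optimal Power Flow in DC Microgrids Without Messages or a Network Model: A Reciprocity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article shows how the generators of a dc microgrid can solve its nonconvex optimal power flow problem, line losses included, while sharing only a clock and a few design constants. Each generator adds to its voltage a small relative ripple proportional to its own price. By reciprocity, the ripple in its own output power then reveals the derivative of the total generation cost with respect to its own voltage. Two local proportional-integral loops act on this measurement, with gains set by the generator's connector resistance.

We assume that steady-state voltages stay in a window of ratio 5/4, that constant-power loads are current-limited below it, and that the bus capacitances satisfy a lower bound. For constant-impedance and constant-power loads, convex increasing costs, a positive capacity reserve, and a large enough price cap, one fixed schedule of shrinking ripples and lengthening rounds drives the full RLC microgrid to a global optimum. This holds from every initial state and on every connected topology. The setpoint averaged over $K$ rounds has a penalized cost error $O(1/K)$, with a constant independent of lines and loads, plus ripple and settling terms. Constant-current loads add an error quadratic in the width of the voltage band. Finally, a controller that can rest at each optimum cannot be optimal from every initial state on all these networks, even with unlimited communication.

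## I. Introduction

The grid-forming distributed generators (DGs) of a dc microgrid (MG) determine its operating cost through their terminal voltages. These voltages decide which DG supplies the demand, how much power the lines dissipate, and how much the voltage-dependent loads consume. Choosing them at least cost, subject to capacity and voltage limits, is the *optimal power flow* (OPF) problem.

Plug-and-play (PnP) operation asks for controllers designed without knowledge of the lines and loads. This appears to conflict with OPF, whose optimality conditions contain exactly those data. The usual compromise is to treat the demand as fixed and to equalize the incremental costs of the DGs over a communication network. This ignores marginal losses and requires a second infrastructure.

### A. Existing Literature and Research Gap

Passivity-based consensus control gives topology-independent current sharing [2]. Abdolmaleki and Bergna-Diaz [1] extend it to economic dispatch by interconnecting the MG with a port-Hamiltonian controller. Their costs are quadratic in the currents, there are no limits, and each constant-power load (CPL) must be dominated by a local conductance. Voltage containment is added in [3]. Capacity limits and losses are included in [4], where a common price allocates the demand plus the realized losses, so marginal losses remain unpriced. All of these schemes exchange messages.

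The dc OPF has an exact convex relaxation under suitable conditions [5], [6]. The controller of [7] solves it with an agent at every bus that knows its demand and line resistances and communicates with its neighbors. The model-free method of [8] combines zeroth-order gradient estimates with consensus. Without a communication network, a superimposed frequency can enforce load sharing [9]. Voltage perturbations can also carry dispatch data [10], or serve as training sequences from which each DG estimates the network [11]. To our knowledge, no controller has been proved to reach the global OPF optimum of an arbitrary meshed dc MG without messages and without a given or identified model.

### B. Contributions

First, we show that one simultaneous voltage perturbation gives every DG its own component of the OPF gradient. Without constant-current consumption, the resulting ports are incrementally passive in steady state, even when all loads are CPLs. Second, we bound the gain of these ports using only the DGs' own connector resistances, which gives a PnP tuning rule. Third, under the assumptions in the abstract, we prove global convergence of the RLC closed loop to an OPF optimum, together with an explicit cost bound. Finally, we show that probing cannot be dispensed with.

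Several tools are borrowed. Sensitivity analysis by reciprocity goes back to adjoint networks [12], and its physical use with two steady states is the idea of equilibrium propagation [13], [14]. Convexity in squared voltages underlies [5], [6]. The update law is the forward-reflected-backward method [15], and the settling argument follows [16], [17]. The new elements are the price-weighted ripple with its local readout, the network-independent bounds, and the closed-loop theorem.

Section II presents the model and the objective. Section III gives the controller and its analysis. Section IV contains analytical case studies, and Section V concludes.

Vector inequalities are entrywise, $\circ$ is the entrywise product, and $a^\pm=\max\{\pm a,0\}$. The symbol $\succeq$ denotes the semidefinite order, and $\mathbf 1$ is the all-one vector. For positive weights $w$, we write $\|a\|_w^2=\sum_i w_ia_i^2$. For a pair of vectors, the same weights apply to both. Projection onto an interval is denoted by $\mathrm{sat}$.

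## II. Microgrid Modeling and Control Objectives

### A. Electric Network, Generators, and ZIP Load Models

We use the circuit of [1]. The buses are joined by RL lines that form a connected graph. Each bus has a capacitor and a constant impedance-current-power (ZIP) load. DG $i$ is a controllable voltage source $V_i$, attached to bus $k(i)$ by an RL connector of resistance $R_i=1/g_i$. As in [1], the secondary input cancels the droop term, so $V_i$ is assigned directly.

Let $I_e$ stack the connector and line currents, let $v$ collect the bus voltages, and let $\mathcal B$ be the bus-branch incidence matrix. Then

$$L_e\dot I_e=\mathrm{col}\{V,0\}-\mathcal B^\top v-R_eI_e,\tag{1a}$$

$$C\dot v=\mathcal BI_e-f(v),\tag{1b}$$

$$f_k(v_k)=G_kv_k+J_k+W_k/\max\{v_k,V_0\},\tag{1c}$$

where $L_e,R_e,C$ are positive diagonal matrices and $G_k\ge0$. Negative values of $J_k$ or $W_k$ represent grid-following sources. The only change from [1] is that a CPL holds its current constant below an undervoltage threshold $V_0$. We take $V_0$ as the unit of voltage, so $V_0=1$.

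Put $Y=\mathcal BR_e^{-1}\mathcal B^\top$. Let $B_{ki}=g_i$ if $k=k(i)$, and $B_{ki}=0$ otherwise. The matrix $Y$ is positive definite and irreducible, has nonpositive off-diagonal entries, and satisfies $Y\mathbf 1=B\mathbf 1$. Any symmetric matrix with the first three properties has an entrywise positive inverse [18]. In steady state, the bus voltages and the DG currents $I$ satisfy

$$Yv+f(v)=BV,\qquad I=g\circ V-B^\top v.\tag{2}$$

The voltage setpoint of DG $i$ must lie in $[\underline V_i,\overline V]$. Allowing a relative ripple of at most $\bar\epsilon>0$, the applied voltages lie in

$$\mathbb V=\prod\nolimits_i\big[(1-\bar\epsilon)\underline V_i,\ (1+\bar\epsilon)\overline V\big].$$

*Assumption 1:* (a) For every $V\in\mathbb V$, equation (2) has a solution such that all entries of $V$ and $v$ lie in $(1,5/4]$. (b) $Y^{-1}W^+\le\frac13\mathbf 1$.

*Remark 1:* Part (a) is a window of about $\pm11\%$. If $J,W\ge0$, it implies (b). Indeed, $\frac45Y^{-1}W\le Y^{-1}f(v)=Y^{-1}BV-v\le\frac14\mathbf 1$, so $Y^{-1}W\le\frac5{16}\mathbf 1$.

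At a steady state, define

$$A=Y+\mathrm{diag}\{f_k'(v_k)\},\qquad M=B^\top A^{-1}B,\qquad r_k=|W_k|/v_k^2.$$

*Proposition 1:* Under Assumption 1, the solution of (2) is unique and smooth in $V\in\mathbb V$, and $A^{-1}$ is entrywise positive. Moreover, for all vectors $y$ and $a$,

$$A^{-1}B\mathbf 1\le\tfrac32\mathbf 1,\qquad A^{-1}r\le2\cdot\mathbf 1,\qquad A\succeq\mathrm{diag}\{r_k\},\tag{3a}$$

$$\|B^\top A^{-1}y\|_1\le\tfrac32\|y\|_1,\qquad \|Ma\|_R\le\tfrac32\|a\|_g.\tag{3b}$$

*Proof:* Let $N=\mathrm{diag}\{W_k^+\}$. Assumption 1(b) gives $\|Y^{-1}N\|_\infty\le\frac13$, and hence $Y\succeq3N$. Every slope of $f_k$ is at least $G_k-W_k^+$. Therefore

$$\Phi(v)=\tfrac12v^\top Yv-v^\top BV+\sum\nolimits_k\int_0^{v_k}f_k$$

is strongly convex, and (2) describes its unique minimizer. Smoothness follows from the implicit function theorem. Since $v>\mathbf 1$,

$$A\succeq\mathrm{diag}\{3W_k^+-W_k/v_k^2\}\succeq\mathrm{diag}\{r_k\}.$$

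Both $A$ and $A_0=Y-N$ have positive inverses, and $A-A_0$ is nonnegative. Thus $A^{-1}\le A_0^{-1}$. The Neumann series in $Y^{-1}N$ gives $A_0^{-1}B\mathbf 1\le\frac32\mathbf 1$ and $A_0^{-1}W^+\le\frac12\mathbf 1$. Applying $A^{-1}$ to $A\mathbf 1=B\mathbf 1+G-W/v^2$ gives

$$A^{-1}(W^-/v^2)\le\mathbf 1+A^{-1}(W^+/v^2)\le\tfrac32\mathbf 1.$$

This proves (3a). The first bound in (3b) is the transpose of the first in (3a). For the second, $\mathrm{diag}\{g\}^{-1/2}M\,\mathrm{diag}\{g\}^{-1/2}$ is symmetric and is similar to the nonnegative matrix $\mathrm{diag}\{g\}^{-1}M$, whose row sums are at most $\frac32$. ∎

*Assumption 2:* For some $\tau$ exceeding the $L/R$ ratio of every branch, $C_k>\tau(W_k^+-G_k)$ at every bus.

This holds for any capacitances if $G_k\ge W_k^+$, which corresponds to the condition in [1]. It also admits pure CPLs. With the values $L/R=0.1$ ms and $C_k=22$ mF used in [1], it allows $W_k/V_0^2$ up to 200 S.

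*Proposition 2:* Let Assumptions 1 and 2 hold, and let $x=(I_e,v)$. There are $\rho,\omega>0$ such that, for every constant $V\in\mathbb V$ and every initial state,

$$\|x(t)-\bar x(V)\|\le\rho e^{-\omega t}\|x(0)-\bar x(V)\|,\tag{4}$$

where $\bar x(V)$ is the steady state.

*Proof:* Eliminating $I_e$ from (1b) gives

$$\nabla\Phi(v)=-C\dot v-\mathcal BR_e^{-1}L_e\dot I_e.$$

By strong convexity, $\|v-\bar v\|$ is at most a constant times $\|\dot x\|$. By (1a), the same is true of $\|I_e-\bar I_e\|$. The vector field is globally Lipschitz, so $\|\dot x\|$ and $\|x-\bar x\|$ are comparable, uniformly in $V$. Hence

$$H=\Phi(v)-\Phi(\bar v)+\tfrac12\dot I_e^\top(\tau L_e-L_e^2R_e^{-1})\dot I_e+\tfrac\tau2\dot v^\top C\dot v$$

is comparable to $\|\dot x\|^2$. Now differentiate (1). The terms containing $\mathcal B$ cancel in $\dot H$, and almost everywhere

$$\dot H\le-\dot I_e^\top(\tau R_e-L_e)\dot I_e-\sum\nolimits_k\big(C_k+\tau G_k-\tau W_k^+\big)\dot v_k^2.$$

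Thus $H$ decays exponentially, uniformly in $V$. ∎

### B. Optimal Power Flow

Let $U_i=V_i^2$, let $\mathbb U=\prod_i[\underline V_i^2,\overline V^2]$, and let $P_i(U)=V_iI_i$ be the steady-state power of DG $i$. Its cost $\mathcal C_i$ is convex, strictly increasing, and Lipschitz on $[0,\overline P_i]$. The objective is

$$\min_{U\in\mathbb U}\ \sum\nolimits_i\mathcal C_i(P_i(U))\quad\text{s.t.}\quad0\le P_i(U)\le\overline P_i\ \ \forall i.\tag{5}$$

Losses and voltage-dependent demand enter through the unknown map $P$.

The DGs use a common *price cap* $\Lambda$ that is at least every marginal cost. We take it as the unit of price, so $\Lambda=1$. Define

$$h_i(\lambda_i)=\max_{0\le p\le\overline P_i}\{\lambda_ip-\mathcal C_i(p)\},\qquad h(\lambda)=\sum\nolimits_ih_i(\lambda_i),$$

$$\mathcal L(U,\lambda)=\lambda^\top P(U)-h(\lambda),\qquad \Psi(U)=\max_{0\le\lambda\le\mathbf 1}\mathcal L(U,\lambda).\tag{6}$$

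Exchanging the optimizations over $\lambda_i$ and $p$ gives $\Psi=\sum_i\hat{\mathcal C}_i(P_i)$. Here $\hat{\mathcal C}_i$ extends $\mathcal C_i$ with slope $0$ below zero and slope $1$ above $\overline P_i$. Thus the *penalized cost* $\Psi$ charges overload at the cap, and it equals the cost in (5) at feasible points. Let $\Psi^*=\min_{\mathbb U}\Psi$. Section III-D returns from $\Psi$ to (5).

## III. Controller Design, Convergence, and Equilibrium Analysis

### A. The Price Ports of the Network

Each DG holds a setpoint $U_i$ and a price $\lambda_i\in[0,1]$. Let $z=(U,\lambda)$ range over the resulting box $\mathbb Z$, and define

$$s(z)=\nabla_U\big(\lambda^\top P(U)\big),\qquad F(z)=\big(s(z),-P(U)\big).$$

When the prices equal the marginal costs, $s$ is the gradient of the total cost. Each $s_i$ depends on every price, line, and load. Nevertheless, DG $i$ can measure it.

Regard the DG terminals and the buses together as nodes, with voltages $\nu=(V,v)$ and branch conductances $g_{ab}$. Give terminal $i$ the price $\pi_i=\lambda_i$, and give bus $k$ the price

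$$\pi_k=\big(A^{-1}B(\lambda\circ V)\big)_k/v_k.$$

By (3a), $0\le\pi_k\le15/8$.

*Proposition 3:* Let Assumption 1 hold and let $z\in\mathbb Z$.

*i)* Along the steady states with $V_i(t)=V_i(1+t\lambda_i)$, at $t=0$,

$$\frac{dP_i}{dt}=2U_is_i,\qquad\frac{d\ln v_k}{dt}=\pi_k=\frac{\partial(\lambda^\top P)}{\partial W_k}.\tag{7}$$

*ii)* For any $\tilde U\in\mathbb U$, with node voltages $\tilde\nu$,

$$\begin{aligned}&\lambda^\top P(\tilde U)-\lambda^\top P(U)-s^\top(\tilde U-U)\\&\quad=\sum_{\text{branches }ab}g_{ab}\frac{\pi_a+\pi_b}2\,\nu_a\nu_b\Big(\frac{\tilde\nu_a}{\nu_a}-\frac{\tilde\nu_b}{\nu_b}\Big)^2-\sum_k\pi_kJ_k\frac{(\tilde v_k-v_k)^2}{2v_k}.\end{aligned}\tag{8}$$

The right side is at least $-\delta$, where

$$\delta=\tfrac94\Delta^2\|J^+\|_1,\qquad\Delta=\max\nolimits_i(\overline V-\underline V_i).\tag{9}$$

*Proof:* From (2), $\partial v/\partial V=A^{-1}B$ and $\partial I/\partial V=\mathrm{diag}\{g\}-M$. For $i\ne j$, the quantity $V_j\,\partial P_i/\partial V_j=-V_iV_jM_{ij}$ is symmetric in $i$ and $j$. Consequently,

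$$\frac{dP_i}{dt}=\sum_j\lambda_jV_j\frac{\partial P_i}{\partial V_j}=V_i\sum_j\lambda_j\frac{\partial P_j}{\partial V_i}=2U_is_i.$$

The formula for $d\ln v_k/dt$ is the definition of $\pi_k$. Also, $\partial v/\partial W_k$ is the $k$th column of $-A^{-1}/v_k$. Together with (2), this gives the last equality in (7).

For *ii)*, let $j_a(\nu)$ be the total current leaving node $a$ through its branches and its load. Freeze the prices and put $\Theta(\nu)=\sum_a\pi_a\nu_aj_a(\nu)$. At every steady state, $j_k=0$ at the buses, so $\Theta=\lambda^\top P$. At the steady state belonging to $U$,

$$\nabla_v\Theta=A\,\mathrm{col}\{\pi_kv_k\}-B(\lambda\circ V)=0.$$

The chain rule then gives $\partial\Theta/\partial U_i=s_i$ there. Hence the left side of (8) is the first-order Taylor remainder of $\Theta$ in the variables $\nu_a^2$. In these variables, $\Theta$ is an affine function plus

$$-\sum\nolimits_{ab}g_{ab}(\pi_a+\pi_b)\nu_a\nu_b+\sum\nolimits_k\pi_kJ_kv_k.$$

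The remainder of $-\nu_a\nu_b$ is $\frac12\nu_a\nu_b(\tilde\nu_a/\nu_a-\tilde\nu_b/\nu_b)^2$, and that of $v_k$ is $-(\tilde v_k-v_k)^2/(2v_k)$. This proves (8). Finally, $\pi_k/(2v_k)\le1$, and (3a) gives $|\tilde v_k-v_k|\le\frac32\Delta$. ∎

*Remark 2:* By (7), the relative ripple at a bus is its locational marginal price, up to the common ripple scale. If $J\le0$, adding (8) to its version with the two points exchanged gives $(F(z)-F(\tilde z))^\top(z-\tilde z)\ge0$. The ports $(z,F)$ are thus incrementally passive in steady state. The CPL terms do not appear in (8).

A sampled controller also needs a bound on the gain of these ports.

*Proposition 4:* Under Assumption 1, for all $z,\tilde z\in\mathbb Z$,

$$\|F(z)-F(\tilde z)\|_R\le4\|z-\tilde z\|_g.\tag{10}$$

*Proof:* Differentiate along $U+td$. Put $a_i=V_i'=d_i/(2V_i)$, so that $V_i''=-a_i^2/V_i$ and $\|a\|_g\le\frac12\|d\|_g$. From (2),

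$$Av'=Ba,\qquad Av''=BV''-f''\circ v'\circ v',\qquad |f_k''|\le2r_k.$$

Since $P_i=g_iU_i-g_iV_iv_{k(i)}$,

$$P_i'=g_i\Big(1-\frac{v_{k(i)}}{2V_i}\Big)d_i-V_i(Ma)_i.$$

The factor in parentheses lies in $[\frac38,\frac35]$. By (3b),

$$\|P'\|_R\le\big(\tfrac35+\tfrac{15}{16}\big)\|d\|_g\le\tfrac85\|d\|_g.$$

Next, (3) gives $\sum_kr_kv_k'^2\le v'^\top Av'=a^\top Ma\le\frac32\|a\|_g^2$. Hence $\|Av''\|_1\le4\|a\|_g^2$ and $\|B^\top v''\|_1\le6\|a\|_g^2$. From

$$P_i''=-g_iV_i''v_{k(i)}-2a_i(Ma)_i-V_i(B^\top v'')_i$$

we obtain

$$\|P''\|_1\le\big(\tfrac54+3+\tfrac{15}2\big)\|a\|_g^2\le3\|d\|_g^2.$$

View the derivatives as maps from $\|\cdot\|_g$ to $\|\cdot\|_R$. The symmetric Hessian of $\lambda^\top P$ has norm at most $3$, while $\partial P/\partial U$ and its transpose have norm at most $\frac85$. These are the three nonzero blocks of the Jacobian of $F$. Its squared norm is therefore at most $9+2(\frac85)^2<16$. Integration along a segment in $\mathbb Z$ proves (10). ∎

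### B. The Local Control System

A common clock divides time into rounds $n=1,2,\dots$. Round $n$ consists of two plateaus of length $T_n$ and uses a ripple scale $\epsilon_n\in(0,\bar\epsilon]$. With $V_i^n=\sqrt{U_i^n}$, DG $i$ applies

$$V_i^n(1+\epsilon_n\lambda_i^n)\quad\text{and then}\quad V_i^n(1-\epsilon_n\lambda_i^n).$$

It samples its own current at the end of each plateau, obtaining $I_i^{\uparrow}$ and $I_i^{\downarrow}$, and forms

$$\hat P_i^n=V_i^n\frac{I_i^\uparrow+I_i^\downarrow}2,\qquad \hat s_i^n=\frac1{2V_i^n}\Big(\frac{I_i^\uparrow-I_i^\downarrow}{2\epsilon_n}+\lambda_i^n\frac{I_i^\uparrow+I_i^\downarrow}2\Big).\tag{11}$$

The second quantity is the DG's power difference between the plateaus, divided by $4\epsilon_nU_i^n$. The DG then updates

$$U_i^{n+1}=\mathrm{sat}_{[\underline V_i^2,\overline V^2]}\big(U_i^n-\gamma_i(2\hat s_i^n-\hat s_i^{n-1})\big),\tag{12a}$$

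$$\lambda_i^{n+1}=\arg\min_{0\le\ell\le1}\Big\{h_i(\ell)-\ell\,(2\hat P_i^n-\hat P_i^{n-1})+\frac{(\ell-\lambda_i^n)^2}{2\gamma_i}\Big\},\tag{12b}$$

$$0<\gamma_i\le R_i/10.\tag{12c}$$

These are saturated proportional-integral laws in velocity form. The initial values $z^1\in\mathbb Z$, $\hat s^0$, and $\hat P^0$ are arbitrary.

We consider two modes. The *periodic mode* uses constants $\epsilon_n=\epsilon$ and $T_n=T$. The *exact mode* uses, with any $T_1>0$,

$$\epsilon_n=\bar\epsilon/n,\qquad T_n=T_1(1+\ln n)^2.\tag{13}$$

Let $\hat F^n=(\hat s^n,-\hat P^n)$, and let $\eta_n=\|\hat F^n-F(z^n)\|_1$ be the measurement error.

*Proposition 5:* Let Assumptions 1 and 2 hold, and put $T_*=\omega^{-1}\ln(2\rho)$. In the exact mode, and in the periodic mode with $T\ge T_*$,

$$\eta_n\le41\|W\|_1\epsilon_n^2+c\,e^{-\omega T_n}/\epsilon_n.\tag{14}$$

The constant $c$ depends on the network and the initial electrical state, and also on $T_1$ in the exact mode. In particular, $\sum_n\eta_n<\infty$ in the exact mode.

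*Proof:* First suppose that the samples are steady-state values. Along $V_i(t)=V_i(1+t\lambda_i)$, (3a) gives $|v_k'|\le2$. Further differentiation of (2) gives, with entrywise products,

$$Av''=-f''v'^2,\qquad Av'''=-3f''v'v''-f'''v'^3.$$

Since $|f''|\le2r$ and $|f'''|\le6r$, we find successively

$$|Av''|\le8r,\qquad|v_k''|\le16,\qquad|Av'''|\le240r.$$

By (3b), $\|I''\|_1\le12\|W\|_1$ and $\|I'''\|_1\le360\|W\|_1$. By (7), $s_i=(I_i'+\lambda_iI_i)/(2V_i)$ at $t=0$. Taylor's theorem applied to (11) now gives

$$\|\hat P-P\|_1\le7.5\|W\|_1\epsilon_n^2,\qquad\|\hat s-s\|_1\le33\|W\|_1\epsilon_n^2.$$

It remains to bound the transients. Let $\xi_j$ be the distance, at the end of plateau $j$, between $x$ and the steady state of that plateau. Let $\xi_*$ be the diameter of $\bar x(\mathbb V)$. For a plateau in round $n$, (4) gives

$$\xi_j\le\rho e^{-\omega T_n}(\xi_{j-1}+\xi_*).$$

The factor is at most $\frac12$ whenever $T_n\ge T_*$. This holds always in the periodic mode and eventually in the exact mode. Hence $\xi_j$ is bounded, and then $\xi_j=O(e^{-\omega T_n})$. Substitution into (11) proves (14). ∎

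### C. Interconnection of the Network and the Controllers

*Theorem 1:* Consider (1) under (11) and (12), with Assumptions 1 and 2 and an arbitrary initial state.

*i)* For any $m\ge2$ and $K\ge1$, the average $U^{\rm av}=\frac1K\sum_{n=m+1}^{m+K}U^n$ satisfies

$$\Psi(U^{\rm av})-\Psi^*\le\frac3{2K}\sum_i\frac1{\gamma_i}+2\delta+\frac1K\sum_{n=m}^{m+K-1}(2\eta_n+\eta_{n-1}).\tag{15}$$

*ii)* If $J\le0$, then in the exact mode $z^n$ converges to a saddle point $(U^*,\lambda^*)$ of $\mathcal L$ on $\mathbb Z$. The setpoint $U^*$ is a global minimizer of $\Psi$, and $x(t)$ converges to its steady state.

*iii)* If $J\le0$, then in the periodic mode $z^n$ eventually stays in any prescribed neighborhood of the saddle set, provided $\epsilon$ is small enough and then $T$ is large enough.

*Proof:* In this proof, $\|\cdot\|$ has weights $1/\gamma_i$. For $n\ge2$, put

$$F^n=F(z^n),\qquad D^n=F^n-F^{n-1},\qquad d_n=\|z^n-z^{n-1}\|,\qquad e_n=2\eta_n+\eta_{n-1}.$$

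By (10) and (12c), $|y^\top D^n|\le\frac25d_n\|y\|$ for every $y$. For $z=(U,\lambda)\in\mathbb Z$, define the supply and storage functions

$$Q_n(z)=(z^n-z)^\top F^n+h(\lambda^n)-h(\lambda),$$

$$E_n(z)=\tfrac12\|z^n-z\|^2-(z^n-z)^\top D^n+\tfrac15d_n^2.$$

The squared diameter of $\mathbb Z$ is at most $(1+(\frac9{16})^2)\sum_i\gamma_i^{-1}$. Therefore

$$\tfrac3{10}\|z^n-z\|^2\le E_n(z)\le\tfrac32\sum\nolimits_i\gamma_i^{-1}.\tag{16}$$

On the network side, Proposition 3 gives

$$Q_n(z)\ge\mathcal L(U^n,\lambda)-\mathcal L(U,\lambda^n)-\delta.\tag{17}$$

On the controller side, note that $2F^n-F^{n-1}=F^{n+1}+D^n-D^{n+1}$ and that every side of $\mathbb Z$ has length at most one. The optimality conditions of (12a) and (12b) thus give

$$\begin{aligned}&Q_{n+1}(z)+(z^{n+1}-z)^\top(D^n-D^{n+1})\\&\qquad\le\tfrac12\|z^n-z\|^2-\tfrac12\|z^{n+1}-z\|^2-\tfrac12d_{n+1}^2+e_n.\end{aligned}\tag{18}$$

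Using $|(z^{n+1}-z^n)^\top D^n|\le\frac15(d_n^2+d_{n+1}^2)$, we obtain the dissipation inequality

$$E_{n+1}(z)-E_n(z)\le-Q_{n+1}(z)-\tfrac1{10}d_{n+1}^2+e_n.\tag{19}$$

For *i)*, take $U$ minimizing $\Psi$, and take $\lambda$ with $\mathcal L(U^{\rm av},\lambda)=\Psi(U^{\rm av})$. Then $\mathcal L(U,\lambda^n)\le\Psi^*$. Averaging (8), with base point $(U^{\rm av},\lambda)$ and $\tilde U=U^n$, gives

$$\frac1K\sum\nolimits_n\mathcal L(U^n,\lambda)\ge\Psi(U^{\rm av})-\delta.$$

Summing (19) and using (16) and (17) proves (15).

Now let $J\le0$, so that $\delta=0$. By (8), $\mathcal L$ is convex in $U$. It is also concave in $\lambda$ and continuous. By the minimax theorem, its saddle set $\mathbb Z^*$ is nonempty and compact, and the $U$-component of each saddle point minimizes $\Psi$. By (17), $Q_n(z^*)\ge0$ for every $z^*\in\mathbb Z^*$.

We use one further observation. Suppose that $d_n$, $d_{n+1}$, and $e_n$ tend to zero along some sequence of updates, while $z^{n+1}$ tends to $(U^*,\lambda^*)$. Then (17) and (18) give $\mathcal L(U^*,\lambda)\le\mathcal L(U,\lambda^*)$ for all $(U,\lambda)\in\mathbb Z$. The limit therefore lies in $\mathbb Z^*$.

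For *ii)*, Proposition 5 gives $\sum e_n<\infty$. By (19), $\sum d_n^2<\infty$, and $E_n(z^*)$ converges for every $z^*\in\mathbb Z^*$. Any cluster point $z^*$ of $z^n$ lies in $\mathbb Z^*$ by the observation. For that point, $E_n(z^*)$ tends to zero along a subsequence, and hence along the whole sequence. By (16), $z^n\to z^*$. The applied voltages then converge, and the end-of-plateau errors $\xi_j$ vanish. Inequality (4) gives convergence of $x(t)$.

For *iii)*, let $E_n^*=\min_{z^*\in\mathbb Z^*}E_n(z^*)$ and fix $b>0$. By the observation and compactness, there is $\kappa>0$ such that $d_n,d_{n+1},e_n\le\kappa$ implies $E_{n+1}^*\le b$. Using (14), choose $\epsilon$ and $T$ so that $e_n\le\min\{\kappa,\kappa^2/40\}$ for all $n$. Two steps of (19) then give

$$E_{n+1}^*\le\max\{b,\ E_{n-1}^*-\kappa^2/20\},\qquad n\ge3.$$

Thus $E_n^*\le b$ eventually, and (16) completes the proof. ∎

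*Remark 3:* With $\gamma_i=R_i/10$, the first term of (15) equals $15\Lambda K^{-1}\sum_iV_0^2/R_i$ in physical units. It does not involve the topology, the line parameters, the loads, or the number of buses. A round has two plateaus regardless of the number of DGs. The network's settling rate enters through (14).

### D. Equilibrium (Steady State) Analysis

*Assumption 3:* There are $U^\circ\in\mathbb U$ and a reserve $\mu>0$ such that $P_i(U^\circ)\le\overline P_i-\mu$ for all $i$, and the price cap satisfies

$$\Lambda\mu>\sum\nolimits_i\big(\mathcal C_i(\overline P_i)-\mathcal C_i(0)\big).$$

Any positive reserve suffices once the cap is large enough. The point $U^\circ$ need not be known.

*Proposition 6:* Let Assumptions 1 and 3 hold, with $J=0$ and $W\ge0$. If $(U^*,\lambda^*)$ is a saddle point of $\mathcal L$, then $U^*$ is a global solution of (5).

*Proof:* Since $U^*$ minimizes $\Psi$, it suffices to prove feasibility. Write $P^*=P(U^*)$. By (6), $\lambda_i^*$ is a subgradient of $\hat{\mathcal C}_i$ at $P_i^*$.

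Suppose that $P_j^*>\overline P_j$. Then $\lambda_j^*=\Lambda=1$. Using $h_i(\lambda_i^*)\ge\lambda_i^*\overline P_i-\mathcal C_i(\overline P_i)$, we get

$$\sum\nolimits_i\mathcal C_i(0)\le\Psi^*\le\mathcal L(U^\circ,\lambda^*)\le\sum\nolimits_i\mathcal C_i(\overline P_i)-\Lambda\mu.$$

This contradicts Assumption 3.

Suppose instead that $P_i^*<0$. Then $\lambda_i^*=0$. Total generation equals losses plus consumption, so some $P_j^*$ is positive, and hence $\lambda_j^*>0$. All entries of $M$ are positive, so

$$s_i=-\frac1{2V_i}\sum\nolimits_{j\ne i}\lambda_j^*V_jM_{ij}<0.$$

Minimality of $\mathcal L(\cdot,\lambda^*)$ forces $V_i=\overline V$. But $v\le Y^{-1}BV\le\overline V\mathbf 1$, which gives $P_i^*\ge0$, a contradiction. ∎

*Corollary 1:* Let the loads be of constant-impedance and constant-power type, that is, $J=0$ and $W\ge0$. Let Assumptions 1(a), 2, and 3 hold. In the exact mode, the MG converges from every initial state to a global solution of the OPF (5).

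*Proof:* Combine Remark 1, Theorem 1*ii)*, and Proposition 6. ∎

With grid-following sources and $J\le0$, Theorem 1 still gives a global minimizer of $\Psi$. It solves (5) whenever its powers respect the limits, which each DG can check for itself.

### E. Implementation of the Proposed Controller

DG $i$ needs its own cost and limits, a lower bound on $R_i$, and its own current measurement. The common data are $V_0$, $\overline V$, $\Lambda$, the ripple schedule, and the clock. For $\mathcal C_i(p)=\alpha_ip^2+\beta_ip$, the price update (12b) becomes

$$y_i=\lambda_i^n+\gamma_i(2\hat P_i^n-\hat P_i^{n-1}),\qquad \lambda_i^{n+1}=\mathrm{sat}_{[0,1]}\Big(y_i-\gamma_i\,\mathrm{sat}_{[0,\overline P_i]}\frac{y_i-\beta_i}{2\alpha_i+\gamma_i}\Big).$$

Because the initial state is arbitrary, the guarantees apply again after any change of DGs, lines, or loads that preserves the assumptions. No gain has to be retuned. The terminal voltages respect their limits at all times, up to the ripple. The power limits are enforced only asymptotically. Bound (15) remains valid when $\eta_n$ includes sensor errors, but (11) amplifies those errors by $1/\epsilon_n$. Noisy sensors therefore call for the periodic mode.

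## IV. Analytical Case Studies

### A. Equal Incremental Costs Are Not Optimal

By (2) and (7),

$$s_i=\frac{g_i}{2V_i}\big(\lambda_i(2V_i-v_{k(i)})-\pi_{k(i)}v_{k(i)}\big).$$

Consider two DGs with differentiable costs on a bus of voltage $v$, both strictly inside their limits at a saddle point. Then $s_1=s_2=0$, so their incremental costs satisfy

$$\lambda_1(2V_1-v)=\lambda_2(2V_2-v).$$

They are equal only if $V_1=V_2$. With connector drops of 1% and 5% of $v$, the optimal incremental costs differ by about 8%.

### B. Probing Is Necessary

Consider any deterministic controller, possibly centralized, that sees the voltages and currents but is not told the load parameters. Say that it *can rest* on a network if, from some initial state, the closed loop holds the electrical state constant at an OPF optimum. Let all DGs have the same band $[\underline V,\overline V]$, with $\mathbb V$ inside the window of Assumption 1.

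*Proposition 7:* For any number of DGs, there are two networks satisfying the hypotheses of Corollary 1 with the following property. A controller that can rest on the first has an initial state from which its cost on the second stays at least $(\overline V/\underline V)^2$ times the optimum.

*Proof:* Attach $q$ identical DGs to one bus, each with a cost proportional to its power and a connector resistance $R$. The first network has only a small CPL $W>0$. Its total generation is

$$W+R\sum\nolimits_iI_i^2\ge W+RW^2/(qv^2).$$

Equality holds for equal voltages, and $v$ increases strictly with each $V_i$. Hence the unique optimum is $V=\overline V\mathbf 1$. Let $\bar v$ be its bus voltage.

In the second network, replace the CPL by the conductance $G=W/\bar v^2$. The resting trajectory of the first closed loop also solves the second. Power is now homogeneous of degree two in $V$, so the setpoint $\underline V\mathbf 1$ costs $(\underline V/\overline V)^2$ times as much. Both networks satisfy the hypotheses when $W$ is small and the price cap is large. ∎

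For a band of $\pm5\%$, this excess cost is 22%.

### C. The Constant-Current Term Cannot Be Dropped

Attach two DGs with a common band of width $\Delta$ to one bus. Let their costs be $c_1p$ and $c_2p$ with $0<c_1<c_2\le1$, and let $R_1=1$. Take $G=0$, ample capacities, and $W$ large enough that $P_2>0$ on $\mathbb U$ for small $R_2$. Put

$$\theta=\frac{c_1+c_2}{2c_1},\qquad\chi=c_1(\theta-1)^2,\qquad V_m=\underline V+\frac\Delta4,\qquad J=\frac{2\chi V_m}{c_2}.$$

Choose $c_1$ so close to $c_2$ that $\overline V/\theta\ge V_m+\Delta/2$.

As $R_2\to0$, the bus voltage tends to $V_2$, so Assumption 1 holds for small $R_2$ if $\mathbb V$ lies strictly inside the window. Up to an additive constant, $c_1P_1+c_2P_2$ converges uniformly to

$$c_1(V_1-\theta V_2)^2-\chi(V_2-V_m)^2.$$

With the same constant removed, the limit of $\Psi$ is at least this expression, with equality where $V_1\ge V_2$. That limit is therefore nonnegative on the line $V_2=V_m$. Its minimum over $V_2\le V_m$ is $-\chi\Delta^2/16$, while its value at $(\overline V,\overline V/\theta)$ is at most $-\chi\Delta^2/4$.

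For small $R_2$, it follows that $\Psi$ has a local minimizer whose cost exceeds $\Psi^*$ by at least $\chi\Delta^2/8\ge c_2J\Delta^2/20$. With the prices from its first-order condition, this point is a fixed point of (12) when $\eta_n=0$. The order of $\delta$ in (15) is thus attained.

## V. Conclusions

A dc network computes the gradient of its own operating cost when every DG ripples its voltage in proportion to its price. Under the voltage-window and capacitance assumptions, local controllers tuned from the connector resistances can use this gradient on any connected topology. With constant-impedance and constant-power loads, a capacity reserve, and a sufficient price cap, they drive the RLC microgrid to a global OPF optimum without messages.

The analysis assumes ideal voltage sources and a common clock, and exact convergence also needs exact current samples. For constant-current consumption, only the averaged bound (15) is proved. Line-current limits and operation without a common clock remain open.
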